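# PROJECTED NEWTON METHODS FOR MONOTONE NETWORK EQUATIONS: THE ORDER OF DAMPING AND PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton step for a bound-constrained system can be damped and then projected, or projected and then damped. We compare the two orders on systems made of a monotone linear map and a diagonal increasing nonlinearity, such as the equations of a pipe network. We assume that the box contains the solution, the Jacobian is nonsingular, and the nonlinear variables are bounded and have laws with positive Lipschitz derivatives. With a new linesearch, the first order converges from every feasible point, and the Newton version converges quadratically. An energy error is reduced by a factor $\epsilon$ in $O((1+\Lambda)\log(1/\epsilon))$ iterations, where $\Lambda$ depends only on the scalar laws and their intervals. The second order can fail. For every $\bar\lambda<1$ we construct a network of three arcs, with smooth nonquadratic laws, and an open set of starting points from which no steplengths in $[0,\bar\lambda]$ lead to the solution. Finally, boxes are the only compact convex sets with nonempty interior on which global convergence holds for the whole class.

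**Keywords:** bound-constrained nonlinear systems; projected Quasi-Newton methods; pipe networks; global convergence; complexity analysis

## 1. Introduction.

We consider the constrained nonlinear system

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, with orthogonal projection $P$. Let $p^k$ solve $B_kp^k=-F(x^k)$, where $B_k$ is the Jacobian at $x^k$ or an approximation of it. A steplength $\lambda_k\in(0,1]$ gives a feasible iterate in either of two ways:

$$x^{k+1}=P(x^k+\lambda_kp^k), \tag{1.2}$$

$$x^{k+1}=x^k+\lambda_k\big(P(x^k+p^k)-x^k\big). \tag{1.3}$$

Morini, Porcelli and Toint [12] search along the *projected path* (1.2). Marini, Morini and Porcelli [10] replace it by the *projected step* (1.3) and apply their method to gas distribution networks, where bounds select a physical solution and restrict the search. Their convergence theorem assumes that the projected steps eventually reduce the linearized residual, and so does the one in [6]. Their complexity bound counts a very small steplength as termination, whether or not (1.1) has been solved.

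We ask whether, on network equations, projecting onto a box that contains the solution can prevent convergence, and whether the order of the two operations matters. We answer both questions for

$$F(x)=Mx+\Phi(x)-f, \tag{1.4}$$

where $M$ is monotone, not necessarily symmetric, and $\Phi$ is diagonal. Under Assumptions 2.1 and 2.2 below we prove the following.

- The projected path converges from every feasible point, with a new linesearch or, for exact Jacobians, with a small constant steplength. The iteration bound for an energy error involves neither $n$ nor $M$ (Theorems 3.4 and 3.5).
- The projected step can fail for all steplength sequences bounded by a given $\bar\lambda<1$, already on three parallel arcs with suitable smooth laws (Theorem 5.2). The algorithm of [10], with its own linesearch, can fail on two pipes with the quadratic law (Proposition 5.1).
- On every compact convex set with nonempty interior that is not a box, some system of this class makes both iterations stop at a point that is not a solution (Theorem 5.3).

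A regularized version of the first result covers the quadratic pipe law when flows may vanish (Theorem 4.1).

It is classical that a Euclidean projection can destroy the descent property of a Newton step [2]. Globally convergent methods therefore add further ingredients. Affine scaling [1] and projected gradient safeguards [16] yield stationary points of $\|F\|^2$. Methods for monotone equations add a projection onto a separating hyperplane [5, 15].

Global bounds for the damped Newton method are known when no constraint interferes, either in terms of $\|F'^{-1}\|$ [14] or for gradient systems [7, 8]. The closest to ours is in [8]. It gives $O(c^2\log(1/\epsilon))$ iterations for convex minimization, where $c$ bounds the relative variation of the Hessian. In our setting $c$ corresponds to $1+\Lambda$. Constraints are handled in [8] through constrained quadratic subproblems. Our bound is linear in $\Lambda$, needs no symmetry, and uses only one linear solve per iteration, followed by clipping.

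Splitting methods with a fixed matrix also have linear rates independent of one of the two operators [9], and we do not claim the best worst-case count among all methods. To our knowledge, what is new is the global convergence of the plain iteration (1.2) on this class and its separation from (1.3).

Our Lyapunov function is the pairing used in the uniqueness theory of monotone networks [4, 11]. The main observation is that it decreases along damped Newton steps and, being separable, does not increase under clipping.

Section 2 introduces the algorithm and Section 3 analyzes it. Section 4 treats pipe networks, and Section 5 contains the negative results.

### 1.1. Notations.

The symbol $\|\cdot\|$ denotes the Euclidean norm. For vectors, subscripts denote components and superscripts denote iterations. We omit the iteration index when a single iteration is discussed. The subvector of $x$ with indices in $I$ is $x_I$.

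## 2. The new algorithm.

Let $I\subseteq\{1,\dots,n\}$ be the nonempty set of nonlinear variables. In (1.4), $\Phi(x)_i=\phi_i(x_i)$ for $i\in I$, and $\Phi(x)_i=0$ otherwise. Let $\Omega=\{x: l\le x\le u\}$. For $i\in I$ the width $\omega_i=u_i-l_i$ is positive and finite. The other bounds may be infinite.

**Assumption 2.1.** *We have $y^TMy\ge0$ for all $y$. The conditions $My=0$ and $y_I=0$ imply $y=0$. The set $\Omega$ contains a zero $x^*$ of $F$.*

**Assumption 2.2.** *For $i\in I$, the function $\phi_i$ is differentiable on $[l_i,u_i]$. Its derivative satisfies $\phi_i'\ge m_i>0$ and is Lipschitz continuous with constant $L_i$.*

We measure nonlinearity by

$$\Lambda=\max_{i\in I}\frac{L_i\omega_i}{m_i}. \tag{2.1}$$

The algorithm uses the numbers $m_i$, but not $L_i$ or $\Lambda$.

At $x\in\Omega$ we take $B=M+D$, where $D=\operatorname{diag}(d_i)$ has $d_i>0$ on $I$ and $d_i=0$ elsewhere. This matrix is nonsingular. Indeed, $By=0$ gives $y^TDy=0$, hence $y_I=0$ and $My=0$. We require

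$$d_i\ge m_i,\qquad \big(d_i-\phi_i'(x_i)\big)^2\le m_id_i,\qquad i\in I. \tag{2.2}$$

The *exact slopes* $d_i=\phi_i'(x_i)$ satisfy (2.2) and give Newton's method.

Given $p=-B^{-1}F(x)$ and $\lambda\in(0,1]$, the trial point and its secant defect are

$$w=P(x+\lambda p),\qquad R=\Phi(w)-\Phi(x)-D(w-x). \tag{2.3}$$

Equivalently, $R=F(w)-F(x)-B(w-x)$. We accept $w$ if

$$\sum_{i\in I}\big(H_i+\lambda p_iR_i\big)\le\lambda(1-\lambda)\,p^TDp,\qquad H_i=\max_{0\le t\le\omega_i}\Big(t|R_i|-\frac{\lambda m_i}{2}t^2\Big). \tag{2.4}$$

The maximum is attained at $t=\min\{\omega_i,|R_i|/(\lambda m_i)\}$, so the test costs one evaluation of $F$. Like the tests in [3], it compares a linearization error with the step and places no condition on $\|F\|$. We write the steplength as $1/(1+\tau)$, as in the damped method of [13].

> **Algorithm 1.**
>
> Given $x^0\in\Omega$. For $k=0,1,2,\dots$ do
>
> 1. Choose $D_k$ satisfying (2.2) at $x^k$ and solve $(M+D_k)p^k=-F(x^k)$.
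> 2. Set $\nu_k=\min\{1,\max_{i\in I}|p_i^k|/\omega_i\}$ and choose $\tau\in[\nu_k,1]$.
> 3. While $\lambda=1/(1+\tau)$ violates (2.4), replace $\tau$ by $2\tau$.
> 4. Set $\lambda_k=1/(1+\tau)$ and $x^{k+1}=P(x^k+\lambda_kp^k)$.

The *Newton version* uses exact slopes and takes $\tau=\nu_k$ in Step 2.

## 3. Convergence analysis.

For $x\in\Omega$ let

$$e=x-x^*,\qquad g=\Phi(x)-\Phi(x^*),\qquad V(x)=e^Tg.$$

We call $V$ the *energy error* and write $V_k=V(x^k)$. Assumption 2.2 gives

$$V(x)\ge\sum_{i\in I}m_ie_i^2. \tag{3.1}$$

Since $F(x)=Me+g$, the step satisfies

$$M(e+p)=-(g+Dp),\qquad e+p=B^{-1}(De-g). \tag{3.2}$$

All our positive results follow from the next inequality.

**Lemma 3.1.** *Let Assumption 2.1 hold, let the $\phi_i$ be nondecreasing, and let $d_i>0$ for $i\in I$. For $x\in\Omega$ and $\lambda\in(0,1]$, the quantities in (2.3) satisfy*

$$V(w)\le(1-\lambda)V(x)-\lambda(1-\lambda)\,p^TDp+(e+\lambda p)^TR. \tag{3.3}$$

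*Proof.* Let $Q(\lambda)=(e+\lambda p)^T(g+\lambda Dp)$. This quadratic has leading coefficient $p^TDp$, and $Q(0)=V(x)$. By (3.2), $Q(1)=-(e+p)^TM(e+p)\le0$. Hence

$$Q(\lambda)\le(1-\lambda)V(x)-\lambda(1-\lambda)\,p^TDp.$$

Put $e^+=w-x^*$, $g^+=\Phi(w)-\Phi(x^*)$ and $v=x+\lambda p-w$. If $v_i>0$, then $w_i=u_i\ge x_i^*$, so $e_i^+$ and $g_i^+$ are nonnegative. Likewise, both are nonpositive if $v_i<0$. Therefore

$$V(w)\le(e^++v)^T(g^++Dv).$$

Now $e^++v=e+\lambda p$ and $g^++Dv=g+\lambda Dp+R$. The right-hand side thus equals $Q(\lambda)+(e+\lambda p)^TR$. □

In particular, the projection cannot cancel the step away from the solution.

**Corollary 3.2.** *Let Assumptions 2.1 and 2.2 hold and let $x\in\Omega$. If $P(x+\lambda p)=x$ for some $\lambda>0$, then $x=x^*$. In particular, $x^*$ is the only zero of $F$ in $\Omega$.*

*Proof.* The vector $p$ is normal to $\Omega$ at $x$, so the equality holds for all $\lambda>0$, with $R=0$. Taking $\lambda=1/2$ in (3.3) gives $V(x)=0$, so $e_I=0$. By (3.2), $x+p=x^*$, and hence $x=P(x+p)=x^*$. □

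We next show that the linesearch accepts steplengths bounded away from zero.

**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 and condition (2.2) hold. Let $\nu$ be as in Step 2 and let $\lambda=1/(1+\tau)$, with $\tau\ge0$.*

*i) If (2.4) holds, then $V(w)\le(1-\lambda/2)V(x)$.*

*ii) Condition (2.4) holds whenever $\tau\ge2\Lambda+3$.*

*iii) With exact slopes, (2.4) holds whenever $\tau\ge\Lambda\nu$.*

*Proof.* *i)* Since $|e_i|\le\omega_i$, we have $e_iR_i\le H_i+\lambda m_ie_i^2/2$. Sum over $I$ and use (3.1), (3.3) and (2.4).

*ii)* Let $s=w-x$, so that $|s_i|\le\min\{\omega_i,\lambda|p_i|\}$. Split $R_i=R_i'+R_i''$, where $R_i''=(\phi_i'(x_i)-d_i)s_i$. Then $|R_i'|\le L_is_i^2/2$, and therefore

$$(\omega_i+\lambda|p_i|)\,|R_i'|\le L_i\omega_i\lambda^2p_i^2\le\Lambda\lambda^2d_ip_i^2. \tag{3.4}$$

Moreover,

$$|R_i''|\le\lambda\sqrt{m_id_i}\,|p_i|,\qquad H_i\le\omega_i|R_i'|+\frac{(R_i'')^2}{2\lambda m_i}.$$

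Combining these estimates gives

$$H_i+\lambda p_iR_i\le\lambda\big(\Lambda\lambda+\tfrac12+\lambda\big)d_ip_i^2.$$

The bracket is at most $1-\lambda$ when $\lambda\le1/(2\Lambda+4)$.

*iii)* Now $R_i''=0$. If $\nu=1$, the claim follows from (3.4), since $\Lambda\lambda\le\tau\lambda=1-\lambda$. If $\nu<1$, then $|p_i|\le\nu\omega_i$, and

$$|R_i|\le\tfrac12\Lambda\nu\lambda^2m_i|p_i|\le\tfrac12\lambda(1-\lambda)m_i|p_i|.$$

Using $H_i\le R_i^2/(2\lambda m_i)$, we obtain

$$H_i+\lambda p_iR_i\le\lambda(1-\lambda)\Big(\frac{1-\lambda}{8}+\frac\lambda2\Big)m_ip_i^2\le\lambda(1-\lambda)d_ip_i^2.\qquad\square$$

The box plays a useful role in (3.4). It bounds each component of the error and of the step separately, which keeps the dimension out of the estimate.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold and let $x^0\in\Omega$.*

*i) Algorithm 1 is well defined, and $\lambda_k\ge\underline\lambda=1/(4\Lambda+7)$ for all $k$.*

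*ii) There is a constant $c_0$, depending on the problem and on $x^0$, such that*

$$V_k\le(1-\underline\lambda/2)^kV_0,\qquad\|x^k-x^*\|\le c_0(1-\underline\lambda/4)^k. \tag{3.5}$$

*iii) The Newton version converges Q-quadratically.*

*iv) Iteration (1.2) with exact slopes and any constant steplength $0<\lambda\le1/(1+\Lambda)$ satisfies (3.5) with $\underline\lambda=\lambda$.*

*Proof.* *i)* If $\nu_k=0$, then $p_I^k=0$ and $R=0$, so the first trial is accepted. Otherwise $\tau>0$, and Lemma 3.3 *ii)* shows that doubling stops with $\tau\le4\Lambda+6$.

*ii)* The first bound follows from Lemma 3.3 *i)*. For the second, note that (2.2) implies $m_i\le d_i\le3\max\phi_i'$. The matrices $B_k$ therefore lie in a compact set of nonsingular matrices, and their inverses are uniformly bounded.

Put $\chi=1-\underline\lambda/4$. By (3.1), $\|e_I^k\|=O(\chi^k)$. Then (3.2) gives $\|e^k+p^k\|\le c_1\chi^k$ for some $c_1$. Since $P$ is nonexpansive,

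$$\|e^{k+1}\|\le(1-\lambda_k)\|e^k\|+\lambda_k\|e^k+p^k\|. \tag{3.6}$$

Take $c_0=\max\{\|e^0\|,4c_1/3\}$. If $\|e^k\|\le c_0\chi^k$, then (3.6) yields $\|e^{k+1}\|\le(1-\lambda_k/4)c_0\chi^k\le c_0\chi^{k+1}$.

*iii)* With exact slopes, (3.2) gives $\|e^k+p^k\|=O(\|e^k\|^2)$, and so $\nu_k=O(\|e^k\|)$. By Lemma 3.3 *iii)*, the accepted $\tau$ is at most $\max\{1,2\Lambda\}\nu_k$. Thus $1-\lambda_k=O(\|e^k\|)$, and (3.6) proves the claim.

*iv)* Such a steplength satisfies (2.4) by Lemma 3.3 *iii)*, so the proof of *ii)* applies. □

### 3.1. Iteration complexity.

The following bounds count the iterations needed to reach a prescribed accuracy. Termination through a vanishing steplength cannot occur.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold and let $\epsilon,\epsilon_F\in(0,1)$. Algorithm 1 has the following properties.*

*i) $V_k\le\epsilon V_0$ for all $k\ge(8\Lambda+14)\log(1/\epsilon)$.*

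*ii) $\|F(x^k)\|\le\epsilon_F$ for all $k\ge(16\Lambda+28)\log(c_F/\epsilon_F)$, where $c_F$ depends on the problem and on $x^0$.*

*iii) An iteration tests at most $3+\log_2(\Lambda+2)$ points if it uses exact slopes or starts from $\tau=1$.*

*Proof.* Items *i)* and *ii)* follow from (3.5) and the Lipschitz continuity of $F$ on $\Omega$. In both cases of *iii)*, Lemma 3.3 shows that at most $\lceil\log_2(2\Lambda+3)\rceil$ doublings are needed. □

**Remark.** We have $V_0\le\sum_{i\in I}\omega_i\big(\phi_i(u_i)-\phi_i(l_i)\big)$. Together with (3.1), item *i)* therefore gives an error bound for $x_I^k$ that can be computed in advance without knowing $M$.

## 4. Systems modeling pipe networks.

Consider a connected directed graph in which the potential is prescribed at one or more nodes. Let $q$ be the arc flows, $\pi$ the remaining potentials, and $A$ the node-arc incidence matrix of the remaining nodes. The steady-state equations are

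$$\phi(q)-A^T\pi=f_q,\qquad Aq=f_\pi. \tag{4.1}$$

Here $f_q$ collects the prescribed potentials and $f_\pi$ the injections. For an ideal gas in horizontal isothermal pipes, $\pi$ is the squared pressure. For water, it is the hydraulic head.

System (4.1) has the form (1.4), with $I$ the set of arcs and

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}.$$

This matrix is skew-symmetric, and $A^T$ is injective. Assumption 2.1 thus reduces to the requirement that the box contain the solution.

The flow part $z$ of $x+p$ is determined by $Az=f_\pi$ and $\phi(q)+D(z-q)-f_q\in\operatorname{range}A^T$. These conditions do not involve the current potentials. They are also unchanged if positive pressures, rather than their squares, are the unknowns. Our conclusions on the flows hold in both formulations.

**Example.** For $\phi_i(t)=\mu_it+r_it|t|$ with $\mu_i,r_i>0$, we may take $\Lambda=\max_i2r_i\omega_i/\mu_i$. For $\phi_i(t)=r_it|t|$ with $l_i>0$, we may take $\Lambda=\max_i(u_i/l_i)-1$. In the second case the bound of Theorem 3.5 *i)* is independent of the graph, the resistances and the demands.

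### 4.1. Vanishing flows.

The quadratic law violates Assumption 2.2 when an interval contains zero, and the Jacobian may then be singular. Regularizing the slopes restores convergence of the flows.

**Theorem 4.1.** *Let $\phi_i(t)=r_it|t|$ with $r_i>0$. Let $\Omega$ contain a solution of (4.1) and have finite flow bounds, and put $E=\sum_ir_i\omega_i^3$. From any $x^0\in\Omega$, apply (1.2) with*

$$d_i=2r_i\big(|q_i^k|+\delta_k\omega_i\big),\qquad\lambda_k=\frac{\delta_k}{2+2\delta_k},\qquad\delta_k>0.$$

*i) If $\delta_k\to0$ and $\sum_k\delta_k=\infty$, then $q^k\to q^*$.*

*ii) If $\epsilon\in(0,1)$ and $\delta_k=(\epsilon/5)^{1/3}$, then $V_k\le\epsilon(V_0+E)$ for all $k\ge11\,\epsilon^{-1/3}\log(1/\epsilon)$.*

*Proof.* With $s=w-x$, we have $R_i=R_i'-2r_i\delta\omega_is_i$, where $|R_i'|\le r_is_i^2$. Also $p_is_i\ge0$. The first inequality in (3.4), with $L_i=2r_i$, gives

$$
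\begin{aligned}
(e_i+\lambda p_i)R_i&\le2r_i\omega_i\lambda^2p_i^2+2r_i\delta\omega_i\lambda|e_i||p_i|\\
&\le\lambda r_i\omega_i\big((2\lambda+\delta)p_i^2+\delta e_i^2\big).
\end{aligned}
$$

Since $2\lambda+\delta=2\delta(1-\lambda)$, the term in $p_i^2$ is at most $\lambda(1-\lambda)d_ip_i^2$. For the other term we use the elementary inequalities

$$\delta\omega_ie_i^2\le\tfrac14|e_i|^3+\tfrac{64}{27}\delta^3\omega_i^3,\qquad e_ig_i\ge\tfrac12r_i|e_i|^3.$$

Lemma 3.1 then yields

$$V_{k+1}\le(1-\lambda_k/2)V_k+\tfrac52\lambda_k\delta_k^3E.$$

Consequently, whenever $\delta_k\le\delta$,

$$V_{k+1}-5\delta^3E\le(1-\lambda_k/2)\big(V_k-5\delta^3E\big).$$

In case *i)* we have $\sum_k\lambda_k=\infty$, so $\limsup V_k\le5\delta^3E$ for every $\delta>0$. Hence $V_k\to0$ and $q^k\to q^*$. In case *ii)* we obtain $V_k\le e^{-k\lambda/2}V_0+\epsilon E$, where $2/\lambda=4+4/\delta\le11\epsilon^{-1/3}$. □

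## 5. Failure of the projected step and of other convex sets.

Throughout this section the Jacobian is exact.

### 5.1. Two pipes with the quadratic law.

We need two properties of the algorithm in [10], which follow from its definition and from [10, (2.1) and (3.5)].

- If $\bar p^k=P(x^k+p^k)-x^k$ is nonzero, the next iterate is a feasible point of the form $x^k\pm\lambda_k\bar p^k$.
- All iterates satisfy $\|F(x^k)\|\le e^\eta\|F(x^0)\|$, where $\eta$ bounds the sum of the nonmonotonicity parameters $\eta_k$.

Consider two pipes in series, with

$$F(q_1,q_2,\pi)=\big(rq_1|q_1|+\pi-1-16r,\ \ rq_2|q_2|-\pi+1-16r,\ \ q_2-q_1\big)$$

and $\Omega=[1,5]\times[1,6]\times[0,\infty)$. The solution $(4,4,1)$ is interior, and $\Lambda=5$ for every $r>0$.

**Proposition 5.1.** *If $15\sqrt2\,re^\eta\le1/20$, the algorithm of [10], started at $x^0=(1,1,1)$, satisfies $\|F(x^k)\|\ge\frac{14}{15}\|F(x^0)\|$ for all $k$.*

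*Proof.* Note that $\|F(x^0)\|=15\sqrt2\,r$. We show by induction that $q^k=(1+4t,1+5t)$ for some $t\in[0,1/20]$. At such a point, both flows of $x+p$ equal

$$\frac{32+q_1^2+q_2^2}{2(q_1+q_2)}\ge\frac{32}{4.9}>6.$$

Their projection is $(5,6)$. The next flows therefore lie on the same line, with a parameter $t'$ that is nonnegative by feasibility. The third component of $F$ equals $t'$, so $t'\le e^\eta\|F(x^0)\|\le1/20$.

On this segment $|F_1+F_2|=r(32-q_1^2-q_2^2)\ge28r$. Hence $\|F\|\ge14\sqrt2\,r$. □

For the choice $\eta_k=\|F(x^0)\|^{1/4}/(k+1)^2$ used in [10], the hypothesis holds with $r=10^{-3}$.

### 5.2. Three arcs on which damping does not help.

The preceding failure involves the residual test. The next theorem shows that the projected step can also fail independently of any acceptance test.

**Theorem 5.2.** *Let $\bar\lambda\in(0,1)$. There are a network of three parallel arcs with $C^\infty$ laws, a box $\Omega$, and a nonempty open set of starting points in $\Omega$ with the following properties.*

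*i) Assumptions 2.1 and 2.2 hold, and $x^*$ is interior to $\Omega$.*

*ii) From each of these starting points, and for every sequence $\lambda_k\in[0,\bar\lambda]$, iteration (1.3) satisfies $\|F(x^k)\|\ge\sqrt2$ for all $k$.*

By Theorem 3.4 *iv)*, every sufficiently small constant steplength then makes (1.2) converge and (1.3) fail on the same problem.

The idea is to keep two arcs on nearly flat parts of their laws, where they act as sources of opposite sign. They take turns driving the third flow across its interval. Newton's step would carry the driving arc far beyond the solution. The projection shortens this move before damping is applied, so the arc retreats only slowly. Meanwhile the third flow reaches a steep part of its law, and its linearization pushes the other source back outwards.

*Proof.* **The network.** Set

$$\sigma=1-\bar\lambda,\qquad C=42+4e^{41},\qquad\rho=(2C)^{-8C/\sigma},\qquad\theta=\frac{\rho}{8C},$$

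$$\theta'=\Big(1+\frac1{2C}\Big)\theta,\qquad\beta=\frac{\sigma^4\rho\theta^2}{2},\qquad\alpha=\frac{\sigma\beta}{4}.$$

We will choose $\gamma\in(0,1/2)$ small, and then $\varepsilon>0$ small. Introduce the coordinates

$$a=\alpha+q_1/\varepsilon,\qquad b=\alpha-q_2/\varepsilon,\qquad c=q_3.$$

The box is given by $a,b\in[0,1]$, $|c|\le C$ and $\pi\in\mathbb R$.

Let $G:\mathbb R\to[\gamma,1/\gamma]$ be smooth, equal to $\gamma$ on $(-\infty,\theta]$ and to $1/\gamma$ on $[\theta',\infty)$. Choose a smooth $\phi_1$ with positive derivative such that

$$\phi_1(0)=0,\qquad\phi_1(\varepsilon\alpha)=1,\qquad\phi_1'(q_1)=1/G(a)\quad\text{for }a\ge2\alpha.$$

Put $\phi_2(t)=-\phi_1(-t)$ and $\phi_3(t)=\sinh t/(2\sinh C)$, and define

$$F(q,\pi)=\big(\phi_1(q_1)-\pi,\ \phi_2(q_2)-\pi,\ \phi_3(q_3)-\pi,\ q_1+q_2+q_3\big).$$

Then *i)* holds with $x^*=0$. The flow iterates do not depend on $\pi$, and the iteration commutes with the reflection $(a,b,c)\mapsto(b,a,-c)$.

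On the set

$$K=[2\alpha,1]^2\times[-C,C]$$

we have $\phi_1\ge1$ and $\phi_2\le-1$. Thus $F_1-F_2\ge2$ and $\|F\|\ge\sqrt2$. It suffices to keep the iterates in $K$.

**The projected Newton point.** Write $d=\phi_3'(c)$ and $\xi=cd-\phi_3(c)=d\,(c-\tanh c)$. On $[-C,C]$,

$$|\phi_3|\le\tfrac12,\qquad\tfrac12e^{c-C}\le d\le1,\qquad|\xi|\le C.$$

Moreover, $\xi\ge0$ for $c\ge0$, and $\xi\ge2$ for $c\ge C-41$.

Let $h$ be the potential of $x+p$. The flows of $x+p$ are $q_i+(h-\phi_i)/\phi_i'$, and they sum to zero. On $K$ we have $|q_1|,|q_2|\le\varepsilon$ and $|\phi_1-1|,|\phi_2+1|\le\varepsilon/\gamma$. Hence, for fixed $\gamma$, the potential $h$ converges uniformly on $K$ as $\varepsilon\to0$ to

$$h_0=\frac{d\,(G(a)-G(b))-\xi}{N},\qquad N=1+d\,(G(a)+G(b)).$$

In particular,

$$N(h_0-1)=-1-\xi-2dG(b),\qquad N(h_0+1)=1-\xi+2dG(a). \tag{5.1}$$

The coordinates $(\hat a,\hat b,\hat c)$ of $P(x+p)$ are obtained by clipping

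$$a+\frac{G(a)(h-\phi_1)}{\varepsilon},\qquad b-\frac{G(b)(h-\phi_2)}{\varepsilon},\qquad c+\frac{h-\phi_3}{d}.$$

Thus, on a compact subset of $K$ where $h_0<1$, we have $\hat a=0$ for all small $\varepsilon$. Similarly, $\hat b=1$ on a compact subset where $h_0<-1$.

We claim that $\gamma$ and $\varepsilon$ can be chosen so that the following hold on $K$.

- **(A)** If $c\ge0$, then $\hat a=0$.
- **(B)** If $c\ge C-41$ and $a\le\theta$, then $\hat b=1$.
- **(C)** If $c\ge C-2$, then $\hat b=1$ or $\hat c\ge c-38$.
- **(D)** If $a\le\theta$ and $b\ge\theta'$, then $\hat a=0$ and $\hat c+C\le\big(1-\frac1{8C}\big)(c+C)$.

Properties (A) and (B) follow from (5.1) and the bounds on $\xi$.

For (C), if $h\le-2$, then $\hat b=1$ provided $\varepsilon\le\gamma/2$. Otherwise $(h-\phi_3)/d\ge-5e^2>-38$.

In the region of (D), equation (5.1) gives $|h_0+1|\le(C+3)\gamma/d$. Taking $\gamma$ and then $\varepsilon$ small, we obtain $h\le-3/4$ there. It follows that $\hat a=0$ and $\hat c\le\max\{-C,c-1/4\}$. Since $c+C\le2C$, this proves (D).

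**The trap.** Let

$$S=\{\sigma\theta\le a\le\theta',\quad\beta\le b\le1,\quad C-1\le c\le C\}\subset K.$$

We show that iterates starting in $S$ remain in $K$, either forever or until they reach the reflection of $S$. Repeating the argument then proves *ii)* for all starting points with flows in the interior of $S$.

Each step multiplies $a$ and $b$ by at least $1-\lambda\ge\sigma$, and changes $c$ by at most $2C\lambda$. We distinguish three phases. Within each, let $\Pi=\prod_j(1-\lambda_j)$ and $T=\sum_j\lambda_j$, taken over the steps already made in that phase. Then

$$\sigma\log(1/\Pi)\le T\le\log(1/\Pi).$$

The assertions in each phase are proved by induction on its steps. They also cover a phase that never ends.

*Phase 1 lasts while $a>\theta$.* As long as $c\ge C-2$, property (A) shows that $a$ is multiplied by $\Pi$. An iterate with $a>\theta$ therefore has $\Pi>\theta/\theta'\ge1/2$ and $T\le1/(2C)$. It again satisfies $c\ge C-2$, and it has $b\ge\beta/2$. At the end of the phase,

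$$\sigma\theta\le a\le\theta,\qquad b\ge\sigma\beta/2=2\alpha.$$

If $c<C-40$ at that point, the last step lowered $c$ by more than $38$. By (C) that step had $\hat b=1$, so $b\ge\lambda>19/C$. Hence the phase ends with $c\ge C-40$ or with $b\ge1/(4C)$. These conclusions also hold if the phase is empty.

*Phase 2 lasts while $b<1/(4C)$.* If it is not empty, it starts with $c\ge C-40$. As long as $c\ge C-41$, properties (A) and (B) give $\hat a=0$ and $\hat b=1$. Thus $b$ does not decrease, and $b\ge1-\Pi$. An iterate with $b<1/(4C)$ has $\Pi>1-1/(4C)\ge1/2$ and $T\le1/(2C)$. It again satisfies $c\ge C-41$. Throughout the phase, including its end,

$$\sigma^2\theta/2\le a\le\theta.$$

*Phase 3 lasts while $b\ge\theta'$.* It starts with $b\ge1/(4C)>\theta'$. By (D), $a$ is multiplied by $\Pi$, and

$$c+C\le2Ce^{-T/(8C)}\le2C\,\Pi^{\sigma/(8C)}.$$

Once $\Pi\le\rho$, we have $c\le1-C$, and the reflection of (A) gives $\hat b=0$. Up to and including the first such iterate, $\Pi\ge\sigma\rho$ and $b\le1$. Consequently, throughout the phase,

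$$\frac{\Pi}{4C}\le b\le\frac{\Pi}{\sigma\rho}.$$

An iterate with $b\ge\theta'$ therefore has $\Pi\ge\sigma\rho\theta$. Its successor satisfies

$$a\ge\sigma^2\rho\theta\cdot\sigma^2\theta/2=\beta,\qquad b\ge\sigma\theta,$$

and so lies in $K$. When the phase ends, $\Pi\le4Cb<4C\theta'\le\rho$, and hence $c\le1-C$. The iterate is then in the reflection of $S$. □

### 5.3. Convex sets other than boxes.

The framework of [10] allows a general convex set. Corollary 3.2 does not extend to it.

**Theorem 5.3.** *Let $\Omega\subset\mathbb R^n$ be compact and convex with nonempty interior, and suppose that it is not a product of intervals. There is a system (1.4), with $M$ symmetric positive definite and smooth $\phi_1,\dots,\phi_n$ of positive derivative, whose zero is interior to $\Omega$ and which has the following property. At some $\bar x\in\Omega$ with $F(\bar x)\ne0$, the Newton step satisfies $P(\bar x+\lambda p)=\bar x$ for all $\lambda\ge0$.*

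*Proof.* Choose $y\notin\Omega$ in the smallest box containing $\Omega$. Put $\bar x=P(y)$ and $v=y-\bar x$, so that $v$ is normal to $\Omega$ at $\bar x$. Choose $i$ with $v_i\ne0$.

Some point of $\Omega$ has $i$th coordinate $y_i$, and the interior of $\Omega$ is dense in $\Omega$. There is therefore an interior point $x^*$ such that $e=\bar x-x^*$ satisfies $e_iv_i<0$. Let $p$ be a positive multiple of $v$, so large that $s=e+p$ satisfies $e_is_i<0$.

For $j\ne i$ put $\phi_j(t)=t-x_j^*$. Given $\kappa>1$, choose a smooth $\phi_i$ with positive derivative and

$$\phi_i(x_i^*)=0,\qquad\phi_i(\bar x_i)=\kappa e_i,\qquad\phi_i'(\bar x_i)=1.$$

The vector $z=-\Phi(\bar x)-p$ satisfies $s^Tz=-\|s\|^2-(\kappa-1)e_is_i$, which is positive for large $\kappa$. The BFGS formula

$$M=\mathrm{Id}-\frac{ss^T}{s^Ts}+\frac{zz^T}{s^Tz}$$

then defines a symmetric positive definite matrix with $Ms=z$. For $F(x)=M(x-x^*)+\Phi(x)$ we obtain

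$$F(\bar x)+F'(\bar x)p=Ms+\Phi(\bar x)+p=0.$$

Thus the nonzero normal vector $p$ is the Newton step at $\bar x$. □

### 5.4. Final remarks.

Theorem 5.2 is qualitative. Its constants are extreme, and it does not cover sequences that include full or reversed steps. Its laws are not quadratic, and we do not know whether (1.3) with sufficiently small constant steplengths can fail on a network of quadratic pipes.

The positive results concern the path of [12] combined with our steplength rules. They make no claim about the residual test used in that paper. They also do not cover the decompression valves or the outer coefficient updates of the model in [10]. We have not tested Algorithm 1 numerically.

## 6. Conclusions.

For monotone systems with diagonal nonlinearities satisfying Assumptions 2.1 and 2.2, the order of damping and projection can decide convergence. Damping first gives a globally convergent method, with an energy rate determined by the scalar laws and their intervals. Projecting first can keep the iterates away from the solution however strongly they are damped. The positive result rests on a separable energy error, and among compact convex sets with nonempty interior it holds for the whole class only on boxes.
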